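# A lifted iterated Tikhonov method with optimal complexity for regularized convex optimization under source conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear least-squares problems are cheaper to solve when their solution is smooth. Under a Hölder source condition of order $\mu$, the conjugate gradient method decreases the objective at the rate $\mathcal O(n^{-2-4\mu})$. With a nonsmooth convex regularizer, the general guarantees fall back to $\mathcal O(n^{-2})$, or to $\mathcal O(n^{-1})$ if the regularizer is composed with a matrix $W$. We show how to recover the gain. We represent the iterated Tikhonov metric of any order as the marginal of a strongly convex quadratic form on a product space, and we apply a nested primal–dual method in that space. Given an upper bound on $\mu$, the method attains the rate $\mathcal O(n^{-2-4\mu})$ for every convex regularizer whose proximal operator is available. If a convex Lipschitz term $h(Wu)$ is also present, it reaches a prescribed accuracy $\epsilon$ with $\mathcal O(\epsilon^{-1/(2+4\mu)})$ products with the forward operator and $\mathcal O(\epsilon^{-(1+\mu)/(1+2\mu)})$ products with $W$. As $\epsilon\to0$, both counts are of optimal order among deterministic methods in high dimension. We also prove that deterministic methods which evaluate the data term only on the affine hull of the constraint set, such as FISTA, cannot have a dimension-free rate better than $n^{-4}$, however large $\mu$ is.

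**Keywords** Primal–dual methods · Iterated Tikhonov · Source conditions · Oracle complexity · Image deblurring

## 1 Introduction

This paper concerns the problem

$$\min_{u\in\mathbb R^d}\;F(u)\equiv f(u)+g(u)+h(Wu),\tag{1}$$

where $f$ is a smooth convex data term, $g$ is convex, $h$ is convex and $M$-Lipschitz, and $W$ is a matrix. The proximal operators of $g$ and of the conjugate $h^*$ are assumed to be available. The model case is $f(u)=\frac12\|Au-b\|^2$ with an ill-conditioned or singular matrix $A$. The term $g$ may be a constraint or a sparsity penalty, and $h\circ W$ may be the Total Variation.

When $h=0$, FISTA [4] solves (1) at the rate $\mathcal O(n^{-2})$. In general, primal–dual methods have the rate $\mathcal O(n^{-1})$ [6], and their sliding variants reach accuracy $\epsilon$ with $\mathcal O(\epsilon^{-1/2})$ gradients and $\mathcal O(\epsilon^{-1})$ products with $W$ [14]. These orders cannot be improved if only the norm of the solution is known [15, 19].

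In imaging, one tries to do better by using the curvature of the data term. Aleotti, Bonettini, Donatelli, Prato and Rebegoldi [1] equipped the nested primal–dual methods of [5, 8] with the scaling matrix

$$P=A^TA+\nu I,\tag{2}$$

borrowed from the iterated Tikhonov method. They proved convergence of the iterates and observed a substantial speed-up, but gave no rate. Their work raises the question of how much the curvature of an ill-posed data term can accelerate the solution of (1).

For $g=h=0$ the answer is classical, and it depends on the smoothness of the solution $\hat u$ relative to $A$. Under the source condition $\hat u=(A^TA)^\mu w$, the optimal rate is $n^{-2-4\mu}$, and the conjugate gradient method attains it [10, 15]. The proof expresses the error as a polynomial in $A^TA$ applied to $\hat u$. This representation is lost as soon as a nonlinear proximal step is taken.

**Contribution.** We answer the question for arbitrary $g$ and $h$ as above. Let $L\ge\|A\|^2$, let $E_\lambda$ be the spectral projector of $A^TA$ associated with $[0,\lambda]$, and suppose that $\|E_\lambda\hat u\|\le\varphi(\lambda)$. Here $\varphi$ is any index function of finite order, for instance of Hölder or logarithmic type. Define $\nu_\epsilon$ by $\nu_\epsilon\varphi(\nu_\epsilon)^2=\epsilon$. For least-squares data terms and small $\epsilon$, we prove that the deterministic dimension-free complexity of (1) is

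$$\Theta\Big(\sqrt{L/\nu_\epsilon}\Big)\ \text{products with }A,A^T,\qquad \Theta\Big(M\|W\|/\sqrt{\nu_\epsilon\,\epsilon}\Big)\ \text{products with }W,W^T.\tag{3}$$

The constants depend only on the order of $\varphi$, and one method attains both counts (Theorems 2 and 3). About $\varphi$, this method needs only an upper bound on its order. It solves no linear systems. For Hölder conditions, the dependence on $\epsilon$ compares with earlier results as follows.

| Setting | Products with $A$ | Products with $W$ |
|---|---|---|
| No source condition [14, 15, 19] | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ |
| Order $\mu$, no regularizer [15] | $\epsilon^{-1/(2+4\mu)}$ | none |
| Order $\mu$, problem (1), this paper | $\epsilon^{-1/(2+4\mu)}$ | $\epsilon^{-(1+\mu)/(1+2\mu)}$ |

The main tool is a lifting of the iterated Tikhonov method (Lemma 2). We replace (2) by the matrix whose inverse performs $m$ Tikhonov iterations. Its quadratic form is the marginal of an explicit form in $m$ vector variables. This form is strongly convex with modulus $\nu/m$, and its gradient costs $\mathcal O(m)$ products with $A$ and $A^T$.

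The lifted method applies $A$ to vectors that ignore the constraints, and we show that this is necessary. A deterministic method that evaluates $f$ and $\nabla f$ only on the affine hull of $\operatorname{dom}g$ cannot have a dimension-free rate better than $n^{-4}$ (Theorem 4). On the problems used to prove this, our method needs only a polylogarithmic number of gradients in $1/\epsilon$.

**Related work.** Iterated Tikhonov regularization was introduced to overcome the saturation of Tikhonov regularization for linear equations [10, 13]. Rates for Nesterov's method under source conditions are proved in [12, 18], again for linear equations. In [11], source conditions for least squares are related to Łojasiewicz inequalities on invariant sets. Higher-order error estimates for nonquadratic penalties are obtained in [21] by Bregman iteration, and concern the dependence on the noise level.

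For $\mu\le1/2$, the bias of ordinary Tikhonov regularization can be controlled under convex constraints; see [16]. That range is therefore within reach of known tools. Theorem 4 shows that proximal–gradient schemes built on them cannot go further.

Valkonen and Pock [22] use partial strong convexity in a primal–dual method and obtain mixed $\mathcal O(n^{-2})+\mathcal O(n^{-1})$ bounds. Other faster rates rely on dual strong convexity [9] or on an error bound over a whole sublevel set [20]. Our smoothness hypothesis concerns a single point. A left-preconditioned variant of [1] is studied in [2]. We are not aware of an earlier proof of (3).

Several ingredients are taken from the literature. The solver used within each stage is a variant of primal–dual sliding [14], with the predictor–corrector step of [7]. As in [1, 5, 8], its inner iterations are fixed in number, warm-started and averaged. Decreasing a regularization parameter geometrically to avoid logarithmic losses follows [3]. The lower bounds use Nemirovsky's technique [15].

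**Paper organization.** Section 2 states the assumptions and constructs the lifting. Section 3 presents and analyses the method. Section 4 contains the lower bounds. Section 5 verifies the source condition for a class of Total Variation deblurring problems, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. We set $H=A^TA$, and $E_\lambda$ denotes the orthogonal projector onto the span of the eigenvectors of $H$ with eigenvalues at most $\lambda$.

### 2.1 Basic definitions and results

For a proper, convex, lower semicontinuous function $\chi$, the point $\operatorname{prox}_{\alpha\chi}(a)$ is the minimizer of $\chi+\frac1{2\alpha}\|\cdot-a\|^2$. If $h$ is convex and $M$-Lipschitz, then $h(t)=\sup_v\,\langle t,v\rangle-h^*(v)$, and $\|v\|\le M$ on $\operatorname{dom}h^*$. The following standard inequality expresses the growth of a strongly convex function around its minimizer.

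**Lemma 1** *Let $\chi$ be proper, convex and lower semicontinuous, let $c_i>0$, and let $y$ minimize $\chi+\sum_ic_i\|\cdot-a_i\|^2$. Then, for all $z$,*

$$\chi(y)-\chi(z)\le\sum_ic_i\big(\|z-a_i\|^2-\|z-y\|^2-\|y-a_i\|^2\big).$$

**Definition 1** An *index function* is a continuous nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$. It has *order* $\mu\ge0$ if $\varphi(t\lambda)\le t^\mu\varphi(\lambda)$ for all $t\ge1$ and $\lambda>0$. A vector $u$ satisfies the *source condition* with $\varphi$ if

$$\|E_\lambda u\|\le\varphi(\lambda),\qquad\forall\,\lambda>0.\tag{4}$$

This spectral form of the condition goes back to [17]. If $u=(H/L)^\mu w$ with $\|w\|\le R$, then (4) holds with the Hölder function $\varphi(\lambda)=R(\lambda/L)^\mu$. The logarithmic function $R\,(\log(e+L/\lambda))^{-\mu}$ also has order $\mu$.

### 2.2 Problem formulation

**Assumption 1**

1. The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz. A matrix $A\in\mathbb R^{d''\times d}$ is given such that $\|A\|^2\le L$ and $f-\frac12\|A\cdot\|^2$ is convex.
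2. The function $g:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.
3. The function $h:\mathbb R^{d'}\to\mathbb R$ is convex and $M$-Lipschitz, and $W\in\mathbb R^{d'\times d}$ is nonzero.
4. Problem (1) has a solution $\hat u$. We set $F^*=F(\hat u)$.

Item 1 holds for $f(u)=\frac12\|Au-b\|^2$ and any $L\ge\|A\|^2$. The case $h=0$ corresponds to $M=0$. The method starts from the origin. Another starting point $u_{\rm init}$ is handled by translation, and the source condition then refers to $\hat u-u_{\rm init}$.

### 2.3 Lifting the iterated Tikhonov metric

Fix an integer $m\ge1$. For $\nu>0$ and $\lambda\ge0$, define

$$\psi_\nu(\lambda)=\Bigg(\sum_{j=1}^m\binom mj\nu^{-j}\lambda^{j-1}\Bigg)^{-1},\qquad P_\nu=H+\psi_\nu(H).\tag{5}$$

For $\lambda>0$ we have

$$\psi_\nu(\lambda)=\frac{\lambda}{(1+\lambda/\nu)^m-1},\qquad\frac1{\lambda+\psi_\nu(\lambda)}=\frac1\lambda\Big(1-\Big(\frac{\nu}{\lambda+\nu}\Big)^m\Big).$$

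Thus $P_\nu^{-1}A^Tb$ is the $m$-th iterated Tikhonov approximation for $Au=b$, and $m=1$ gives (2).

We shall add the penalty $\frac12\langle u,\psi_\nu(H)u\rangle$ to $F$. It supplies curvature where $H$ has little, and it is very small on smooth vectors. Evaluating its gradient directly would require ill-conditioned linear solves, which the next construction avoids.

For $j\ge0$, let $X_j=\mathbb R^d$ and $A_j=A$ if $j$ is even, and let $X_j=\mathbb R^{d''}$ and $A_j=A^T$ if $j$ is odd. Then $A_j^T=A_{j-1}$ for $j\ge1$. For $x=(x_0,\dots,x_{m-1})\in X=X_0\times\dots\times X_{m-1}$, set

$$Q_\nu(x)=\frac1m\sum_{j=1}^m\big\|\sqrt{j\nu}\;x_{j-1}-\sqrt{m-j}\;A_jx_j\big\|^2,\tag{6}$$

where the term in $x_m$ is absent because its coefficient vanishes.

**Lemma 2** *Let $\|A\|^2\le L$ and $\nu>0$. The following statements hold.*

(i) *$\|Ax_0\|^2+Q_\nu(x)\ge\frac\nu m\|x\|^2$ for all $x\in X$.*

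(ii) *$Q_\nu(x)\le(\nu+L)\|x\|^2$ for all $x\in X$.*

(iii) *$\min\{Q_\nu(x):x_0=u\}=\langle u,\psi_\nu(H)u\rangle$ for all $u\in\mathbb R^d$.*

(iv) *For $t\in(0,1]$, let $Z_tx=(t^{j/2}x_j)_{j=0}^{m-1}$. Then $Q_{t\nu}(Z_tx)\le Q_\nu(x)$ and $\psi_{t\nu}\ge t^m\psi_\nu$.*

*Proof* (i) It suffices to prove the identity

$$m\big(\|Ax_0\|^2+Q_\nu(x)\big)=\sum_{j=0}^{m-1}\big(\nu\|x_j\|^2+\|A_jx_j\|^2\big)+\sum_{j=1}^{m-1}\big\|\sqrt{j\nu}\;x_j-\sqrt{m-j}\;A_{j-1}x_{j-1}\big\|^2.\tag{7}$$

Expand the squares and use $\langle x_j,A_{j-1}x_{j-1}\rangle=\langle x_{j-1},A_jx_j\rangle$. Both sides become

$$\sum_{j=0}^{m-1}\big((j+1)\nu\|x_j\|^2+(m-j)\|A_jx_j\|^2\big)-2\sum_{j=1}^{m-1}\sqrt{j(m-j)\nu}\,\langle x_{j-1},A_jx_j\rangle .$$

(ii) By the Cauchy–Schwarz inequality, the $j$-th square in (6) is at most $m(\nu\|x_{j-1}\|^2+L\|x_j\|^2)$, where we set $x_m=0$. Sum over $j$.

(iii) Let $r_j=m^{-1/2}(\sqrt{j\nu}\,x_{j-1}-\sqrt{m-j}\,A_jx_j)$ for $1\le j\le m$, so that $Q_\nu(x)=\|r\|^2$. The map $x\mapsto r$ is a bijection of $X$, inverted by the recursion

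$$x_{j-1}=\sqrt{\frac m{j\nu}}\;r_j+\sqrt{\frac{m-j}{j\nu}}\;A_jx_j .$$

Repeated substitution gives

$$x_0=Tr,\qquad Tr=\sum_{j=1}^m\binom mj^{1/2}\nu^{-j/2}A_1\cdots A_{j-1}\,r_j .$$

Since $(A_1\cdots A_{j-1})(A_1\cdots A_{j-1})^T=H^{j-1}$, we have $TT^T=\psi_\nu(H)^{-1}$. The minimum of $\|r\|^2$ subject to $Tr=u$ is $\langle u,(TT^T)^{-1}u\rangle$, which proves the claim.

(iv) Replacing $(\nu,x)$ by $(t\nu,Z_tx)$ multiplies the $j$-th square in (6) by $t^j\le1$. The second inequality follows from (5). $\square$

The weights in (6) are those of the ladder operators of $\mathfrak{su}(2)$, and (7) is modelled on their commutation relation. We next bound the penalty on smooth vectors.

**Lemma 3** *Let $u\in\mathbb R^d$ and $\nu>0$.*

(i) *$\langle u,\psi_\nu(H)u\rangle\le\nu\|E_\nu u\|^2+2^{1-m}\nu\|u\|^2$.*

(ii) *If $u$ satisfies (4) with $\varphi$ of order $\mu$, and $m\ge4\mu+2$, then $\langle u,\psi_\nu(H)u\rangle\le2\nu\varphi(\nu)^2$.*

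*Proof* From $(1+t)^m-1\ge t(1+t)^{m-1}$ we obtain $\psi_\nu(\lambda)\le\nu(1+\lambda/\nu)^{1-m}$. Splitting the spectrum at $\nu$ gives (i).

For (ii), write $(1+t)^{1-m}=(m-1)\int_t^\infty(1+s)^{-m}ds$ and note that $\|E_{s\nu}u\|\le(1+s)^\mu\varphi(\nu)$. Then

$$\langle u,\psi_\nu(H)u\rangle\le\nu(m-1)\int_0^\infty\frac{\|E_{s\nu}u\|^2}{(1+s)^m}\,ds\le\frac{m-1}{m-1-2\mu}\,\nu\varphi(\nu)^2\le2\nu\varphi(\nu)^2.\qquad\square$$

## 3 A lifted nested primal–dual method

For $0<\nu\le L$, define on $X$ the functions

$$f_\nu(x)=f(x_0)+\tfrac12Q_\nu(x),\qquad\Phi_\nu(x)=F(x_0)+\tfrac12Q_\nu(x).$$

By Assumption 1 and Lemma 2(i)–(ii), $\Phi_\nu$ is strongly convex with modulus $\nu/m$, and $f_\nu$ is convex with a $3L$-Lipschitz gradient. The nonsmooth terms involve only the block $x_0$, so their proximal operators are unchanged.

### 3.1 The proposed method

Algorithm 1 approximately minimizes $\Phi_\nu$ for a decreasing sequence of values of $\nu$. We call $\ell$ the stage, $n$ the outer iteration and $k$ the inner iteration. Subscripts on elements of $X$ denote blocks.

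---

**Algorithm 1** Lifted nested primal–dual iterated Tikhonov method

Choose integers $m,K\ge1$ and a sequence with $3L\le L_\ell\le L_{\ell+1}\le2L_\ell$ for all $\ell\ge0$. Set $x^{-1}=0\in X$.

FOR $\ell=0,1,\dots$

1. Set $\nu_\ell=2^{-\ell/m}L$ and $N_\ell=\big\lceil6\sqrt{mL_\ell/\nu_\ell}\,\big\rceil$.
2. Set $y^0=z^0=Z_{2^{-1/m}}\,x^{\ell-1}$, $\;p^{1,0}=z^0_0$ and $v^{1,0}=0$.
3. FOR $n=1,\dots,N_\ell$

   (a) Set $\theta_n=\dfrac2{n+1}$, $\;\alpha_n=\dfrac n{2(K+1)L_\ell}$, $\;\beta_n=\dfrac{2nKL_\ell}{N_\ell^2\|W\|^2}$.

   (b) Compute $\bar y^n=(1-\theta_n)y^{n-1}+\theta_nz^{n-1}$ and $G^n=\nabla f_{\nu_\ell}(\bar y^n)$.

   (c) FOR $k=0,\dots,K-1$
   $$\begin{aligned}\tilde v^{n,k}&=\operatorname{prox}_{\beta_nh^*}\big(v^{n,k}+\beta_nWp^{n,k}\big),\\ p^{n,k+1}&=\operatorname{prox}_{\alpha_ng}\Big(\frac{z_0^{n-1}+Kp^{n,k}}{K+1}-\alpha_n\big(G_0^n+W^T\tilde v^{n,k}\big)\Big),\\ v^{n,k+1}&=\operatorname{prox}_{\beta_nh^*}\big(v^{n,k}+\beta_nWp^{n,k+1}\big).\end{aligned}$$

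   (d) Set $z_0^n=\frac1K\sum_{k=1}^Kp^{n,k}$, and $z_j^n=z_j^{n-1}-\frac n{2L_\ell}G_j^n$ for $1\le j\le m-1$.

   (e) Set $y^n=(1-\theta_n)y^{n-1}+\theta_nz^n$, $\;p^{n+1,0}=p^{n,K}$ and $v^{n+1,0}=v^{n,K}$.

4. Set $x^\ell=y^{N_\ell}$ and output $u_\ell=x_0^\ell$.

---

An outer iteration requires one gradient of $f$ and $2(m-1)$ products with $A$ or $A^T$. An inner iteration requires three proximal evaluations, one product with $W$ and one with $W^T$. One more product with $W$ is needed at the start of each stage.

**Remark 1** For least squares, the method can be run with gradients of $f$ as its only access to $A$. Suppose that the odd blocks have the form $x_j=A\xi_j$. By (6), the even blocks of $\nabla Q_\nu(x)$ are linear combinations of the vectors $x_i,Hx_i$ ($i$ even) and $H\xi_i$ ($i$ odd). Its odd blocks are the images under $A$ of linear combinations of $x_i$ ($i$ even) and $\xi_i,H\xi_i$ ($i$ odd). We may therefore store $\xi_j$ in place of $x_j$ and use $Hu=\nabla f(u)-\nabla f(0)$. Once $\nabla f(0)$ is known, this takes $m$ gradients per outer iteration.

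### 3.2 Convergence analysis

Set

$$\delta_\ell=\frac{M^2\|W\|^2}{K^2L_\ell},\qquad n_\ell=\sum_{i=0}^\ell N_i,\qquad\Gamma_\nu(u)=F(u)-F^*+\tfrac12\langle u,\psi_\nu(H)u\rangle .$$

Thus $n_\ell$ is the number of outer iterations needed to produce $u_\ell$. The effect of one stage is described by a sliding estimate.

**Lemma 4** *Under Assumption 1, for every $\ell\ge0$ and $x\in\operatorname{dom}\Phi_{\nu_\ell}$,*

$$\Phi_{\nu_\ell}(x^\ell)-\Phi_{\nu_\ell}(x)\le\frac{4L_\ell}{N_\ell^2}\|x-z^0\|^2+\frac{\delta_\ell}2,$$

*where $z^0$ is the starting point of stage $\ell$.*

*Proof* See Appendix A. $\square$

Our first theorem compares the output with every feasible point. It requires no source condition.

**Theorem 1** *Suppose that Assumption 1 holds. For all $\ell\ge m$ and all $u\in\operatorname{dom}g$, Algorithm 1 satisfies*

$$F(u_\ell)-F^*\le2\Gamma_{\nu_\ell}(u)+\delta_\ell,\tag{8}$$

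$$\|u_\ell-u\|^2\le\frac{4m}{\nu_\ell}\big(\Gamma_{\nu_\ell}(u)+\delta_\ell\big),\tag{9}$$

$$n_\ell\le28\,m^{3/2}\sqrt{L_\ell/\nu_\ell}.\tag{10}$$

The proof rests on two facts. Each stage divides the inherited error by four, while the minimum of $\Gamma_{\nu_\ell}$ decreases by at most a factor two from one stage to the next.

*Proof* Let $\hat x^\ell$ be the minimizer of $\Phi_{\nu_\ell}$, and set

$$\gamma_\ell=\Phi_{\nu_\ell}(\hat x^\ell)-F^*,\qquad\Delta_\ell=\Phi_{\nu_\ell}(x^\ell)-F^* .$$

By Lemma 2(iii), $\gamma_\ell=\min\Gamma_{\nu_\ell}\ge0$. Since $F\ge F^*$, Lemma 2(iv) gives $\gamma_{\ell-1}\le2\gamma_\ell$. We also have $\delta_{\ell-1}\le2\delta_\ell$. Lemma 4 and the choice of $N_\ell$ yield

$$\Delta_\ell\le\gamma_\ell+\frac{\nu_\ell}{8m}\|\hat x^\ell-z^0\|^2+\frac{\delta_\ell}2.\tag{11}$$

For $\ell=0$ we have $z^0=0$ and $\nu_0=L$. On $[0,L]$, the inequality $\lambda\le(2^m-1)\psi_L(\lambda)$ holds. Hence Lemma 2(i) and (iii) give

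$$\frac{\nu_0}m\|\hat x^0\|^2\le\|A\hat x_0^0\|^2+Q_L(\hat x^0)\le2^mQ_L(\hat x^0)\le2^{m+1}\gamma_0 .$$

Therefore $\Delta_0\le(1+2^{m-2})\gamma_0+\delta_0/2$.

For $\ell\ge1$, Step 2 leaves the block $x_0$ unchanged, so Lemma 2(iv) gives $\Phi_{\nu_\ell}(z^0)\le\Phi_{\nu_{\ell-1}}(x^{\ell-1})$. By strong convexity,

$$\frac{\nu_\ell}{2m}\|\hat x^\ell-z^0\|^2\le\Delta_{\ell-1}-\gamma_\ell .$$

Inserting this in (11), we obtain $\Delta_\ell\le\frac34\gamma_\ell+\frac14\Delta_{\ell-1}+\frac12\delta_\ell$. By induction,

$$\Delta_\ell\le\big(\tfrac32+2^{m-2-\ell}\big)\gamma_\ell+\delta_\ell,\qquad\forall\,\ell\ge0.$$

In particular, $\Delta_\ell\le2\gamma_\ell+\delta_\ell$ for $\ell\ge m$. This proves (8), because $F(u_\ell)-F^*\le\Delta_\ell$ and $\gamma_\ell\le\Gamma_{\nu_\ell}(u)$.

Next, let $x$ attain the minimum in Lemma 2(iii) for $u$ and $\nu_\ell$. Strong convexity gives

$$\frac{\nu_\ell}m\|x^\ell-x\|^2\le\frac{2\nu_\ell}m\big(\|x^\ell-\hat x^\ell\|^2+\|x-\hat x^\ell\|^2\big)\le4(\Delta_\ell-\gamma_\ell)+4(\Gamma_{\nu_\ell}(u)-\gamma_\ell).$$

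The right-hand side is at most $4(\Gamma_{\nu_\ell}(u)+\delta_\ell)$, which proves (9).

Finally, $N_i\le7\sqrt{mL_\ell/\nu_\ell}\;2^{-(\ell-i)/(2m)}$ for $i\le\ell$, and $1-2^{-1/(2m)}\ge1/(4m)$. Summing over $i$ gives (10). $\square$

We can now state the complexity bound. Case (a) applies to every problem, at the price of logarithmic factors. Case (b) gives the upper bounds in (3).

**Theorem 2** *Suppose that Assumption 1 holds. Let $\epsilon>0$ and $\nu_\epsilon\in(0,L]$, and assume one of the following conditions:*

(a) *$\nu_\epsilon\|E_{\nu_\epsilon}\hat u\|^2\le\epsilon$ and $2^{m-1}\ge L\|\hat u\|^2/\epsilon$;*

(b) *$\hat u$ satisfies (4) with $\varphi$ of order $\mu$, $\;\nu_\epsilon\varphi(\nu_\epsilon)^2\le\epsilon$, and $m\ge4\mu+2$.*

*Run Algorithm 1 with $L_\ell\equiv3L$ and $K=\max\{1,\lceil M\|W\|/\sqrt{L\epsilon}\,\rceil\}$. Then $F(u_\ell)-F^*\le\epsilon$ whenever $\nu_\ell\le\nu_\epsilon/3$. The first such output is produced after at most*

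$$125\,m^{3/2}\sqrt{\frac L{\nu_\epsilon}}\quad\text{outer iterations and}\quad125\,m^{3/2}\Bigg(\sqrt{\frac L{\nu_\epsilon}}+\frac{M\|W\|}{\sqrt{\nu_\epsilon\,\epsilon}}\Bigg)\quad\text{inner iterations.}$$

*Proof* In both cases, Lemma 3 gives $2\Gamma_\nu(\hat u)\le2\epsilon\,\nu/\nu_\epsilon$ for $\nu\le\nu_\epsilon$. The choice of $K$ gives $\delta_\ell\le\epsilon/3$. If $\nu_\ell\le\nu_\epsilon/3$, then $\ell\ge m$, and (8) yields $F(u_\ell)-F^*\le\epsilon$.

The first such $\ell$ satisfies $\nu_\ell\ge\nu_\epsilon/6$, so (10) gives $n_\ell\le28\sqrt{18}\,m^{3/2}\sqrt{L/\nu_\epsilon}$. The number of inner iterations is $Kn_\ell$, and $K\le1+M\|W\|/\sqrt{L\epsilon}$. $\square$

Neither $\nu_\epsilon$ nor $\varphi$ is an input of the algorithm. When $\epsilon\le M^2\|W\|^2/L$, the second term of the inner count dominates the first. Under a Hölder condition, we also obtain rates without prescribing an accuracy.

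**Corollary 1** *Suppose that Assumption 1 holds, that $\hat u$ satisfies (4) with $\varphi(\lambda)=R(\lambda/L)^\mu$, and that $m\ge4\mu+2$. Let $c_m=50m^{3/2}$ and $\ell\ge m$.*

(i) *If $h=0$, $K=1$ and $L_\ell\equiv3L$, then*

$$F(u_\ell)-F^*\le2LR^2\Big(\frac{c_m}{n_\ell}\Big)^{2+4\mu},\qquad\|u_\ell-\hat u\|\le2\sqrt m\,R\Big(\frac{c_m}{n_\ell}\Big)^{2\mu}.$$

(ii) *For general $h$, any fixed $K\ge1$ and $L_\ell=3L(L/\nu_\ell)^{1+2\mu}$,*

$$F(u_\ell)-F^*\le\Big(2LR^2+\frac{M^2\|W\|^2}{3K^2L}\Big)\Big(\frac{c_m}{n_\ell}\Big)^{\frac{1+2\mu}{1+\mu}}.$$

*Proof* By Lemma 3(ii), $\Gamma_{\nu_\ell}(\hat u)\le LR^2(\nu_\ell/L)^{1+2\mu}$. In case (i), $\delta_\ell=0$, and (10) gives $\nu_\ell/L\le(c_m/n_\ell)^2$.

In case (ii), the sequence $L_\ell$ is admissible because $1+2\mu\le m$. Here $\delta_\ell=M^2\|W\|^2(\nu_\ell/L)^{1+2\mu}/(3K^2L)$, and (10) gives $(\nu_\ell/L)^{1+\mu}\le c_m/n_\ell$. Substitute these bounds in (8) and (9). $\square$

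Since $N_{\ell+1}\le2N_\ell$, we have $n_{\ell+1}\le3n_\ell$. The latest output therefore satisfies the same rates, with larger constants, at every later outer iteration.

**Remark 2** Theorem 1 needs only a smooth *approximate* minimizer. For example, let $f(u)=\frac12\|Au-b\|^2$, let $h=0$, and let $g$ be the indicator function of a closed convex set $C$. Suppose that $u^\dagger\in C$ satisfies a Hölder condition of order $\mu\le(m-2)/4$ and that $\|Au^\dagger-b\|\le\eta$. Then $\Gamma_\nu(u^\dagger)\le\eta^2/2-F^*+\nu\varphi(\nu)^2$.

Take $L_\ell\equiv3L$ and stop at the first $\ell\ge m$ with $\nu_\ell\varphi(\nu_\ell)^2\le\eta^2$. By (8)–(10), the point $u_\ell\in C$ satisfies $\|Au_\ell-b\|\le\sqrt6\,\eta$. As $\eta\to0$, it also satisfies $\|u_\ell-u^\dagger\|=\mathcal O(\eta^{2\mu/(1+2\mu)})$, with $n_\ell=\mathcal O(\eta^{-1/(1+2\mu)})$. These are the orders known for conjugate gradients without constraints [10].

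## 4 Lower complexity bounds

In this section $f(u)=\frac12\|Au-b\|^2$. Methods are deterministic, but may perform arbitrary computations between queries. We begin with two classical tools, which we prove in the form needed here; compare [15].

**Lemma 5** *For every integer $N\ge1$ there are points $\frac1{4N^2}=\lambda_0<\dots<\lambda_N=1$ and positive weights $a_i$ with sum one such that*

$$\sum_{i=0}^Na_i\,r(\lambda_i)^2\ge\frac9{25}$$

*for every polynomial $r$ of degree at most $N$ with $r(0)=1$.*

*Proof* Let $C(\lambda)=T_N\big(\frac{1+\lambda_0-2\lambda}{1-\lambda_0}\big)$, where $T_N$ is the Chebyshev polynomial. Let $\lambda_i$ be its extremal points in $[\lambda_0,1]$, so that $C(\lambda_i)=(-1)^i$. Let $l_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these nodes. Its sign is $(-1)^i$, and hence

$$\sum_i|l_i|=C(0)=\cosh\Big(2N\operatorname{artanh}\frac1{2N}\Big)\le\cosh(\log3)=\frac53 .$$

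Set $a_i=|l_i|/C(0)$. From $1=\sum_il_ir(\lambda_i)$ we get $\sum_ia_i|r(\lambda_i)|\ge3/5$. The Cauchy–Schwarz inequality completes the proof. $\square$

**Lemma 6** *Let $D\in\mathbb R^{q\times q}$ be diagonal with distinct diagonal entries, let $c\in\mathbb R^q$ have no zero entry, and set $\mathcal K_i=\operatorname{span}\{c,Dc,\dots,D^{i-1}c\}$. Let $q\ge N+1$ and $d\ge q+N+1$. Suppose that a deterministic method chooses $y_1,\dots,y_{N+1}\in\mathbb R^d$, and that $y_i$ depends on a matrix $U\in\mathbb R^{d\times q}$ only through*

$$Uc\qquad\text{and}\qquad U^Ty_j,\quad UDU^Ty_j\quad(j<i).$$

*Then there is $U$ with orthonormal columns such that $U^Ty_i\in\mathcal K_i$ for all $i\le N+1$.*

*Proof* Choose an orthonormal basis with $\mathcal K_i=\operatorname{span}\{e_1,\dots,e_i\}$. We choose the orthonormal vectors $Ue_i$ one at a time, each orthogonal to all the $y_j$ determined so far. This is possible because $d\ge q+N+1$.

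The choice of $Ue_1$ determines $y_1$. Suppose that $Ue_1,\dots,Ue_i$ and $y_1,\dots,y_i$ are determined. All later columns will be orthogonal to $y_i$, so $U^Ty_i$ is already determined and belongs to $\mathcal K_i$. If $i\le N$, choose $Ue_{i+1}$. Since $D\mathcal K_i\subseteq\mathcal K_{i+1}$, this determines $UDU^Ty_i$, and hence $y_{i+1}$. After $y_{N+1}$ is determined, choose the remaining columns. $\square$

**Theorem 3** *Fix $L,M,\omega>0$, an index function $\varphi$ and $\nu_\epsilon\in(0,L]$, and let $\epsilon=\nu_\epsilon\varphi(\nu_\epsilon)^2$. Let $N\ge1$ and $d\ge3N+3$. Consider the least-squares problems (1) in dimension $d$ with $\|A\|^2\le L$, $g=0$, $h$ convex and $M$-Lipschitz, $\|W\|\le\omega$, and a solution satisfying (4). Suppose that a deterministic method returns $y$ with $F(y)-F^*\le\epsilon$ on each of them.*

(i) *If the method knows all data except $A$, and uses at most $N$ products with $A$ or $A^T$, then $N\ge\frac15\sqrt{L/\nu_\epsilon}$.*

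(ii) *If the method knows all data except $W$, and uses at most $N$ products with $W$ or $W^T$, then $N\ge\frac15M\omega/\sqrt{\nu_\epsilon\,\epsilon}$.*

*Proof* Take $\lambda_i,a_i$ from Lemma 5 and let $\rho>0$. Let $D$ be the diagonal matrix of order $q=2N+2$ with entries $\pm\sqrt{\lambda_i}$. Let $\zeta$ have the entry $\rho\sqrt{a_i/2}$ in both positions associated with $\lambda_i$. For $U$ with orthonormal columns, set $B=UDU^T$ and $z=U\zeta$. Then $\|B\|=1$ and $\|z\|=\rho$.

Consider a method that is given $Bz$, performs $N$ products with $B$ and returns $y$. By Lemma 6 with $c=D\zeta$, we can choose $U$ so that $\zeta-U^Ty=r(D)\zeta$, where $\deg r\le N+1$ and $r(0)=1$. Write $\frac12(r(s)+r(-s))=\tilde r(s^2)$. Then $\deg\tilde r\le N$, $\tilde r(0)=1$ and $\frac12(r(s)^2+r(-s)^2)\ge\tilde r(s^2)^2$. Lemma 5 gives

$$\|B(y-z)\|=\|Dr(D)\zeta\|\ge\frac\rho{2N}\Big(\sum_ia_i\tilde r(\lambda_i)^2\Big)^{1/2}\ge\frac{3\rho}{10N}.\tag{12}$$

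(i) Let $\nu=L/(4N^2)$ and $\rho=\varphi(\nu)$. Take $A=\sqrt L\,B$, $b=Az$ and $h=0$. The solution $z$ satisfies (4), because $E_\lambda z=0$ for $\lambda<\nu$. By (12),

$$F(y)-F^*\ge\tfrac9{50}\,\nu\varphi(\nu)^2 .$$

If $N<\frac15\sqrt{L/\nu_\epsilon}$, then $\nu>\frac{25}4\nu_\epsilon$ and the right-hand side exceeds $\epsilon$.

(ii) Let $\rho=\varphi(\nu_\epsilon)=\sqrt{\epsilon/\nu_\epsilon}$. Take $A=\sqrt{\nu_\epsilon}\,I$, $b=0$, $W=\omega B$ and $h(t)=M\|t-\omega Bz\|$. Then

$$\tfrac{\nu_\epsilon}2\|\hat u\|^2\le F^*\le F(z)=\tfrac\epsilon2 .$$

Thus $\|\hat u\|\le\rho$. Since $E_\lambda=0$ for $\lambda<\nu_\epsilon$, the solution satisfies (4). By (12), $F(y)\ge3M\omega\rho/(10N)$. If $N<\frac15M\omega/\sqrt{\nu_\epsilon\epsilon}=M\omega\rho/(5\epsilon)$, then $F(y)>3\epsilon/2$, and so $F(y)-F^*>\epsilon$. $\square$

Theorem 2(b) with $m=\lceil4\mu\rceil+2$ and Theorem 3 together prove (3) for $\epsilon\le\min\{L\varphi(L)^2,M^2\|W\|^2/L\}$. In part (ii) the matrix $A$ is fully known. That bound therefore also covers methods that apply (2), or any other function of $A$, at no cost.

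We now show that standard proximal–gradient schemes cannot attain the rate of Corollary 1(i) for $\mu>1/2$.

**Theorem 4** *Let $N\ge1$, $q=N+2$ and $d_1\ge2N+3$. Let $h=0$, and let $g$ be the indicator function of the subspace $V=\mathbb R^{d_1}\times\{0\}\subset\mathbb R^{d_1}\times\mathbb R^q$. Consider a deterministic method that knows $g$ and accesses $f$ only through $N$ evaluations of $(f,\nabla f)$ at points of $V$. There is a least-squares problem such that*

- *all nonzero eigenvalues of $A^TA$ belong to $[\frac1{10},1]$;*
- *there is a solution $\hat u\in\operatorname{range}(A^T)$ with $\|\hat u\|\le1$;*
- *the output $u$ of the method satisfies $F(u)-F^*\ge\dfrac1{400(N+1)^4}$.*

*Proof* Apply Lemma 5 with $N+1$ in place of $N$, and let $D=\operatorname{diag}(\lambda_0,\dots,\lambda_{N+1})$. Let $w$ be the unit vector with positive entries given by $w_i^2=a_i/2$ for $i\le N$ and $w_{N+1}^2=(1+a_{N+1})/2$. Set $\Pi=I-ww^T$. For $U\in\mathbb R^{d_1\times q}$ with orthonormal columns, define

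$$A=\tfrac1{\sqrt2}\big[\,D^{1/2}U^T\;\;\;\Pi\,\big],\qquad\hat u=\sqrt2A^Tw=(UD^{1/2}w,0),\qquad b=A\hat u=\tfrac1{\sqrt2}Dw .$$

Then $\hat u\in V$, $\|\hat u\|\le1$ and $F^*=F(\hat u)=0$.

We have $AA^T=\frac12(D+\Pi)\preceq I$. For a lower bound, write $\xi=tw+\xi'$ with $\xi'\perp w$, and set

$$s=\langle\xi,(D+\Pi)\xi\rangle=\|D^{1/2}\xi\|^2+\|\xi'\|^2 .$$

Since $\|D^{1/2}w\|^2\ge\frac12$, we have $|t|/\sqrt2\le\|D^{1/2}\xi\|+\|\xi'\|\le\sqrt{2s}$. Hence $\|\xi\|^2\le5s$, that is, $AA^T\succeq\frac1{10}I$.

At a point $(y,0)\in V$, let $e=D^{1/2}U^Ty-Dw$ and $c=D^{3/2}w$. Then

$$f(y,0)=\tfrac14\|e\|^2,\qquad\nabla f(y,0)=\tfrac12\big(UDU^Ty-Uc,\;\Pi e\big).$$

Lemma 6 therefore applies, with $y_{N+1}$ the first component of the output. If the output is outside $V$, its objective value is infinite. Otherwise $U^Ty_{N+1}\in\mathcal K_{N+1}$ gives $e=-Dr(D)w$ with $\deg r\le N+1$ and $r(0)=1$. Consequently,

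$$F(u)\ge\frac{\lambda_0^2}8\sum_ia_ir(\lambda_i)^2\ge\frac9{3200(N+1)^4}\ge\frac1{400(N+1)^4}.\qquad\square$$

**Remark 3** Theorem 4 covers FISTA started in $V$, with arbitrary steplengths, extrapolation, restarts and added multiples of $\|u\|^2$. The solutions in the theorem satisfy (4) with $\varphi(\lambda)=(10\lambda)^\mu$ for every $\mu\ge0$. On the same problems, Theorem 2(a) applies with $L=1$ and $\nu_\epsilon=1/11$. By Remark 1, Algorithm 1 then reaches accuracy $\epsilon$ with $\mathcal O(\log^{5/2}(1/\epsilon))$ gradients, evaluated at points that need not lie in $V$.

## 5 Application to image deblurring

For box-constrained Total Variation deblurring with a finitely smoothing kernel, the source condition holds automatically.

Consider periodic $J\times J$ images with $J\ge2$. We normalize inner products by the factor $J^{-2}$, so that the constants refer to a fixed physical domain. This is only a rescaling of the Euclidean setting. Let $W$ be $J$ times the forward difference gradient, and let $TV(u)=J^{-2}\sum_i|(Wu)_i|$. The problem is

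$$\min_{0\le u\le1}\;\tfrac12\|Au-b\|^2+\tau\,TV(u),\qquad\tau>0.\tag{13}$$

It has the form (1) with $M=\tau$ and $\|W\|\le\sqrt8\,J$. Let $A$ be a convolution with Fourier symbol $\sigma(\xi)$, $\xi\in\mathbb Z^2\cap(-J/2,J/2]^2$. We assume that, for some $c_0,\kappa>0$,

$$|\sigma|\le1,\qquad\sigma(0)=1,\qquad|\sigma(\xi)|^2\ge c_0|\xi|_\infty^{-2\kappa}\quad(\xi\ne0).\tag{14}$$

**Corollary 2** *Suppose that (14) holds, and set $R^2=\max\{1,\,c_0^{-1/(2\kappa)}\|b\|^2/(2\tau)\}$. Let $0<\epsilon\le R^2$. With $L=1$, $m=\lceil1/\kappa\rceil+2$ and the parameters of Theorem 2, Algorithm 1 solves (13) to accuracy $\epsilon$ in at most*

$$125\,m^{3/2}\big(R^2/\epsilon\big)^{\kappa/(2\kappa+1)}$$

*outer iterations. Each of them contains at most $1+\sqrt8\,\tau J/\sqrt\epsilon$ inner iterations.*

*Proof* Comparison with $u=0$ gives $TV(\hat u)\le\|b\|^2/(2\tau)$. Let $c(\xi)$ be the Fourier coefficients of $\hat u$. Since $0\le\hat u\le1$, a shift by $s$ pixels in the first direction satisfies

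$$\sum_\xi2\Big(1-\cos\frac{2\pi s\xi_1}J\Big)|c(\xi)|^2=\|\hat u(\cdot+se_1)-\hat u\|^2\le J^{-2}\sum_i|\hat u(i+se_1)-\hat u(i)|\le\frac sJ\,TV(\hat u).$$

Fix $t>0$ and average over $s=0,\dots,S-1$, where $S=\lceil J/t\rceil$. For $|\xi_1|\ge t$,

$$\Big|\sum_{s=0}^{S-1}\cos\frac{2\pi s\xi_1}J\Big|\le\frac1{|\sin(\pi\xi_1/J)|}\le\frac J{2|\xi_1|}\le\frac S2 .$$

The average of $s/J$ is at most $1/(2t)$. Hence $\sum_{|\xi_1|\ge t}|c(\xi)|^2\le TV(\hat u)/(2t)$. Adding the same estimate in the second direction gives

$$\sum_{|\xi|_\infty\ge t}|c(\xi)|^2\le\frac{TV(\hat u)}t .$$

If $|\sigma(\xi)|^2\le\lambda<1$, then (14) implies $|\xi|_\infty\ge(c_0/\lambda)^{1/(2\kappa)}$. Thus $\|E_\lambda\hat u\|^2\le R^2\lambda^{1/(2\kappa)}$ for $\lambda<1$. For $\lambda\ge1$, the same bound follows from $\|\hat u\|\le1$. Apply Theorem 2(b) with $\mu=1/(4\kappa)$ and $\nu_\epsilon=(\epsilon/R^2)^{2\kappa/(2\kappa+1)}$. $\square$

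For $\kappa=1$, this gives $\mathcal O(\epsilon^{-1/3})$ convolutions and $\mathcal O(J\epsilon^{-5/6})$ finite difference operations, with constants independent of $J$. The general bounds are $\mathcal O(\epsilon^{-1/2})$ and $\mathcal O(J\epsilon^{-1})$. In this example the regularizer makes all near-minimizers smooth, so restarting under an error bound [20] is another possible route. Theorem 2 does not need that property.

## 6 Conclusions and future work

We have determined the deterministic dimension-free complexity of regularized least squares at high accuracy, under source conditions of finite order. Up to a constant depending on that order, a convex regularizer does not increase the number of products with the forward operator. For a Lipschitz term $h(Wu)$, the exponent of $1/\epsilon$ in the number of products with $W$ decreases from $1$ towards $1/2$ as the Hölder order grows. Both counts are attained by a nested primal–dual method applied to a lifting of the iterated Tikhonov metric.

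The results are theoretical. The constants have not been optimized, and we report no numerical experiments. The method stores $\mathcal O(m)$ vectors, and we give no computable stopping test. When $h\neq0$, its optimal tuning uses either the target accuracy or the order $\mu$. Removing this dependence, treating non-Lipschitz $h$, and extending the lower bounds to randomized methods remain open here.

## Appendix A Proof of Lemma 4

*Proof* Fix the stage, and write $\nu=\nu_\ell$, $\Lambda=L_\ell$, $N=N_\ell$ and $u=x_0$. Fix $v\in\operatorname{dom}h^*$ and set

$$\chi(p)=g(p)+\langle Wp,v\rangle-h^*(v)-g(u)-h(Wu),\qquad C=\frac n{2\beta_n}=\frac{N^2\|W\|^2}{4K\Lambda}.$$

The function $\chi$ is convex, and $C$ does not depend on $n$.

*One inner iteration.* Abbreviate $p=p^{n,k}$, $p^+=p^{n,k+1}$, $v^-=v^{n,k}$, $v^+=v^{n,k+1}$ and $\tilde v=\tilde v^{n,k}$. Apply Lemma 1 to the first dual step with test point $v^+$, and to the second with test point $v$. Adding the two inequalities and dropping a nonpositive term gives

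$$h^*(\tilde v)-h^*(v)-\langle Wp^+,\tilde v-v\rangle\le\frac{\|v-v^-\|^2-\|v-v^+\|^2-\|v^+-\tilde v\|^2}{2\beta_n}+\langle W(p^+-p),v^+-\tilde v\rangle .$$

Multiply by $n$, and use Young's inequality together with $n\beta_n\|W\|^2/2\le K\Lambda$. We obtain

$$n\big(h^*(\tilde v)-h^*(v)-\langle Wp^+,\tilde v-v\rangle\big)\le C\big(\|v-v^-\|^2-\|v-v^+\|^2\big)+K\Lambda\|p^+-p\|^2.\tag{A1}$$

The point $p^+$ minimizes

$$n\big(g+\langle G_0^n+W^T\tilde v,\cdot\rangle\big)+\Lambda\|\cdot-z_0^{n-1}\|^2+K\Lambda\|\cdot-p\|^2 .$$

Apply Lemma 1 with test point $u$, add (A1), and use $\langle Wu,\tilde v\rangle-h^*(\tilde v)\le h(Wu)$. This yields

$$\begin{aligned}n\big(\langle G_0^n,p^+-u\rangle+\chi(p^+)\big)\le{}&\Lambda\big(\|u-z_0^{n-1}\|^2-\|u-p^+\|^2-\|p^+-z_0^{n-1}\|^2\big)\\&+K\Lambda\big(\|u-p\|^2-\|u-p^+\|^2\big)+C\big(\|v-v^-\|^2-\|v-v^+\|^2\big).\end{aligned}\tag{A2}$$

*One outer iteration.* For $j\ge1$, Step 3(d) gives the identity

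$$n\langle G_j^n,z_j^n-x_j\rangle=\Lambda\big(\|x_j-z_j^{n-1}\|^2-\|x_j-z_j^n\|^2-\|z_j^n-z_j^{n-1}\|^2\big).$$

Average (A2) over $k=0,\dots,K-1$, use the convexity of $\chi$ and of the squared norm, and add these identities. With

$$\mathcal E_n=\Lambda\|x-z^n\|^2+\Lambda\|u-p^{n+1,0}\|^2+\frac CK\|v-v^{n+1,0}\|^2,$$

the warm start in Step 3(e) gives

$$n\big(\langle G^n,z^n-x\rangle+\chi(z_0^n)\big)\le\mathcal E_{n-1}-\mathcal E_n-\Lambda\|z^n-z^{n-1}\|^2.\tag{A3}$$

The function $f_\nu$ is convex with a $\Lambda$-Lipschitz gradient, and $y^n-\bar y^n=\theta_n(z^n-z^{n-1})$. Hence

$$f_\nu(y^n)\le(1-\theta_n)f_\nu(y^{n-1})+\theta_n\big(f_\nu(x)+\langle G^n,z^n-x\rangle\big)+\frac{\Lambda\theta_n^2}2\|z^n-z^{n-1}\|^2 .$$

Let $t_n=n(n+1)/2$, so that $t_n(1-\theta_n)=t_{n-1}$, $t_n\theta_n=n$ and $t_n\theta_n^2\le2$. Multiplying the last inequality by $t_n$ and using (A3), we obtain

$$t_nf_\nu(y^n)-t_{n-1}f_\nu(y^{n-1})-nf_\nu(x)+n\chi(z_0^n)\le\mathcal E_{n-1}-\mathcal E_n .$$

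*Summation.* Sum over $n=1,\dots,N$. Since $t_Ny^N=\sum_{n=1}^Nnz^n$ and $\chi$ is convex,

$$t_N\big(f_\nu(y^N)-f_\nu(x)+\chi(y_0^N)\big)\le\mathcal E_0\le2\Lambda\|x-z^0\|^2+\frac{N^2\|W\|^2M^2}{4K^2\Lambda}.$$

The supremum of the left-hand side over $v\in\operatorname{dom}h^*$ is $t_N(\Phi_\nu(y^N)-\Phi_\nu(x))$. Dividing by $t_N\ge N^2/2$ proves the lemma. $\square$
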